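# Identifying Strategic Rewards of Lookahead Agents with Unknown Planners and Choice Rules in Generic Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for inverse reinforcement learning typically assume a model of how the agent plans, of how it turns values into actions, or of both. We show that both can be left largely unknown when the agent is observed against varying opponents. Our agent scores each action by its expected reward plus the expected value of the next state. The state values may be any continuously differentiable function of the opponents' policy. The action probabilities may be any fixed continuously differentiable function of the score differences.

Suppose the agent has at least ten actions and its behavior satisfies an observable rank condition on an open set of opponents. Then, for almost every known transition kernel, behavior determines the reward up to a nonzero scale, shaping, and terms that involve only one side's action. This ambiguity cannot be reduced. In two-player games with randomly perturbed dynamics, and under quantitative versions of the assumptions, linear algebra recovers the identified part from polynomially many samples. The number of opponents used does not depend on the number of states. Under further recursion, nondegeneracy and normalization assumptions, the discount factor is identified and the reward is determined up to positive scale and shaping.

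## 1. Introduction

An agent's behavior depends on what it wants, on how it reasons about the future, and on how reliably it acts on that reasoning. Inverse reinforcement learning (IRL) tries to recover the first of these, usually by assuming the other two. The most common assumption is that the agent solves a Bellman equation and then chooses actions by a logit rule. With no assumption at all, a policy cannot be separated into a planner and a reward (Armstrong & Mindermann, 2018).

Games add a second difficulty. Fu, Tacchetti, Perolat and Bachrach (2021) observed that a reward fitted to one equilibrium need not say anything about how the players' actions interact, so it can fail against new opponents. They called a reward that does transfer *player-agnostic*, and suggested learning one by watching the same agent face different opponents. Recent work shows that this succeeds when the behavioral model is known (Liu & Lin, 2026; Bergerault et al., 2026).

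We show that varying the opponents also removes most of the need for a behavioral model. It is enough that the agent looks one step ahead correctly. Its estimates of what happens afterwards may come from truncated search, a biased planner or a neural network, and need not satisfy any equation. Its choice rule need not optimize anything.

There are three results. All assume known dynamics and an agent with $n\ge10$ actions. All require *responsiveness*: for any two states, changing the opponents' play elsewhere can move the agent's action probabilities at those states in every direction.

- **Identification (Theorem 4.2).** For almost every transition kernel, behavior on an open set of opponents determines the reward up to a nonzero scale, shaping, and terms $g(s,a)+u(s,b)$. Here $a$ is the agent's action and $b$ is the opponents' action. One null set of kernels serves for all agents, including agents tailored to the kernel.
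- **Efficient recovery (Theorem 4.3).** Take a two-player game in which the opponent has $m$ actions, and perturb its dynamics slightly at random. For every quantitatively regular agent, the identified part can then be learned from polynomially many samples against $2(n+m)-1$ chosen opponents.
- **Player-agnostic rewards (Theorem 5.2 and Corollary 5.3).** Suppose there are at least $2n+2$ states and the agent's values obey an unknown nondegenerate Bellman-type recursion. Then the discount factor and $u$ are also identified. A normalization that excludes built-in biases removes $g$ and fixes the sign of the scale.

| Work | Choice rule | Planning |
|---|---|---|
| Fu et al. (2021) | Best response | Optimal |
| Freihaut & Ramponi (2025) | Best response or logit | Optimal or soft-optimal |
| Liu & Lin (2026) | Known random utility | Bellman equation |
| Otero (2016) | Partly unknown random utility | Bellman equation |
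| Geweke & Keane (2000) | Parametric random utility | Flexible continuation values |
| This paper | Unknown | Unknown beyond one step |

*Table 1: Behavioral assumptions in related approaches.*

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents and analyzes the method. Section 5 treats transfer to new opponents, and Section 6 checks the assumptions for several kinds of agent.

## 2. Related Work

**Identifiability in IRL.** Potential shaping preserves optimal behavior (Ng et al., 1999). Observing several environments reduces the ambiguity for optimal agents (Amin et al., 2017) and for entropy-regularized agents (Cao et al., 2021; Rolland et al., 2022). Skalse and Abate (2023) characterize which misspecifications the standard behavioral models tolerate. Shah et al. (2019) study empirically whether a planner can be learned together with the reward.

**Multi-agent IRL.** Freihaut and Ramponi (2025) describe the rewards consistent with one equilibrium, and obtain identification for regularized players with separable rewards. Liao et al. (2025) give rank conditions for linear payoffs under logit play, and Virk et al. (2025) allow an unknown temperature. Bergerault et al. (2026) choose opponents adaptively against a logit follower in normal-form games. The closest work is that of Liu and Lin (2026). They count the rival policies and transition kernels needed to identify payoffs, assuming a known shock distribution and exact dynamic optimization.

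**Dynamic discrete choice.** Unknown shock distributions have been studied for optimizing agents under restrictions on payoffs (Norets & Tang, 2014; Otero, 2016; Buchholz et al., 2021). Geweke and Keane (2000) instead keep a parametric shock distribution and treat continuation values as a flexible unknown function. Aguirregabiria and Magesan (2020) relax equilibrium beliefs. We know of no earlier identification theorem in which the reward, the continuation values and the choice rule are all nonparametric.

**Techniques.** We treat each state as a sensor with an unknown matrix gain. The resulting linear system follows the idea of blind calibration (Balzano & Nowak, 2007; Ling & Strohmer, 2018). The perturbation model follows smoothed analysis (Spielman & Teng, 2004). Nets, small-ball estimates, and the area formula combined with Bézout's theorem are standard tools. The main new step is Lemma 4.1, which holds uniformly over agents that may depend on the dynamics.

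## 3. Preliminaries

We write $\sigma_j(A)$ for the $j$th largest singular value of $A$, $\|A\|$ for its operator norm, and $A^+$ for its pseudoinverse. The matrix $[A;B]$ is $A$ stacked above $B$.

### 3.1 Markov Games and Induced MDPs

The game has states $1,\dots,S$, and we put $d=S-1$. We study one player, the *agent*, whose actions are $0,\dots,k$, and we put $n=k+1$. The other players take a joint action $b$ from a finite set. The kernel $T(t\mid s,a,b)$ is known, and the agent's reward $R(s,a,b)$ is unknown.

An *opponent* $y=(y_s)$ assigns independent, fully mixed actions to the other players at each state. Opponents form an open convex subset $\mathcal Y$ of an affine space. They need not be rational.

As in Fu et al. (2021), fixing $y$ induces an MDP for the agent. At state $s$ it has a reward vector $r_s(y)\in\mathbb R^n$ and a transition matrix $T_s(y)\in\mathbb R^{n\times S}$. Both are multi-affine functions of $y_s$ alone.

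### 3.2 Lookahead Agents

**Definition 3.1.** A *lookahead agent* $(R,v,f)$ consists of a reward $R$, a $C^1$ *critic* $v:\mathcal Y\to\mathbb R^S$, and $C^1$ *choice rules* $f_s$ from $\mathbb R^n$ to distributions over actions. The rules satisfy $f_s(Q+\lambda\mathbf 1)=f_s(Q)$ for all $\lambda$. Against $y$, the agent plays $f_s(Q_s(y))$ at state $s$, where
$$Q_s(y)=r_s(y)+T_s(y)v(y).$$

Any discounting is absorbed in $v$, and no relation between $v$ and $R$ is assumed.

Only differences matter. Let $q_s,\bar r_s\in\mathbb R^k$ be obtained from $Q_s,r_s$ by subtracting the entry for action $0$ from the others. Let $\bar v=(v_t-v_S)_{t\le d}$. Let $P_s\in[-1,1]^{k\times d}$ have entries $T_s(a,t)-T_s(0,t)$, and let $x_s(y)\in\mathbb R^k$ list the probabilities of actions $1,\dots,k$. Then
$$q_s=\bar r_s+P_s\bar v,\qquad \mathrm dx_s=D_s\,\mathrm dq_s, \tag{1}$$
where the $k\times k$ matrix $D_s$ is the derivative of the choice rule.

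### 3.3 Responsiveness

A *probe* consists of a direction $\omega_s$ in which to move $y_s$ and a row vector $\zeta_s\in\mathbb R^{2n}$, for each state $s$. It defines the family of opponents $y_s+(\zeta_sz)\omega_s$, for small $z\in\mathbb R^{2n}$. Let $X_s$ and $J$ be the derivatives of $x_s$ and $\bar v$ at $z=0$. By (1),
$$X_s=D_s(P_sJ+\beta_s\zeta_s), \tag{2}$$
where $\beta_s\in\mathbb R^k$ is the derivative of $\bar r_s+P_s\bar v$ along $\omega_s$ with $\bar v$ held fixed.

**Definition 3.2.** The agent is *responsive* at $y$ if some probe makes the $2n\times2n$ matrix $[X_s;\zeta_s;X_t;\zeta_t]$ invertible for all $s\ne t$.

This is a property of observed behavior. To interpret it, consider the family $y_s+\xi_s\omega_s$ with $\xi\in\mathbb R^S$. Let $G_{st}$ be the Jacobian of $(x_s,\xi_s,x_t,\xi_t)$ with respect to $\xi$. Then
$$[X_s;\zeta_s;X_t;\zeta_t]=G_{st}\,[\zeta_1;\dots;\zeta_S]. \tag{3}$$
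So the agent is responsive exactly when some directions $\omega_s$ give every $G_{st}$ rank $2n$, and then almost every $\zeta$ works. This rank condition says that moves at states other than $s,t$ can move $(x_s,x_t)$ in every direction. It forces $S\ge2n$.

### 3.4 Smoothed Dynamics

A random kernel is *$H$-smooth at $y$* if the entries of $P_1(y),\dots,P_S(y)$ are independent with densities at most $H$, possibly after conditioning on auxiliary randomness.

For example, start from any kernel $T^0$. Draw independent distributions $\nu_{s,a}$ over states whose first $d$ coordinates are independent and uniform on $[1/(2S),1/S]$. The *$\tau$-perturbation* of $T^0$ is
$$T(\cdot\mid s,a,b)=(1-\tau)T^0(\cdot\mid s,a,b)+\tau\nu_{s,a}.$$
Conditioning on the $\nu_{s,0}$ shows that it is $(2S/\tau)$-smooth at every $y$.

## 4. From Opponent Variation to Rewards

Equation (2) says that all states measure the same unknown signal $J$. State $s$ measures it through a known matrix $P_s$ and an unknown gain $D_s$. An invertible gain does not change row spaces, so $P_sJ$ vanishes on the kernel of the observed matrix $[X_s;\zeta_s]$. This gives a linear system for $J$. If its solution is unique up to scale, we can recover the gains and then read off the reward.

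For the algorithm, consider two players, with opponent actions $0,\dots,m-1$, and fix a base opponent $y^0$. The agent's stage game is
$$B(s,a,b)=R(s,a,b)+\sum_tT(t\mid s,a,b)v_t(y^0).$$
Its *interaction terms* are
$$\Gamma_s(a,b)=B(s,a,b)-B(s,0,b)-B(s,a,0)+B(s,0,0).$$
Split the states into two sets $\mathcal S_1,\mathcal S_2$, each of size at least $\lfloor S/2\rfloor$. For $b\ge1$ and $j\in\{1,2\}$, let $Y_s^{bj}$ be the derivative of $x_s$ when the opponent shifts probability from action $0$ to action $b$ at every state of $\mathcal S_j$.

**Algorithm 1: Reward recovery by self-calibration**

1. Estimate all $X_s$ and $Y_s^{bj}$ at $y^0$ by finite differences of empirical action frequencies. This uses $1+2n+2(m-1)$ opponents.
2. Let $\hat\Pi_s$ be the orthogonal projection onto $\ker[\hat X_s;\zeta_s]$. Find $\hat J$ minimizing $\sum_s\|P_s\hat J\hat\Pi_s\|_F^2$ subject to $\|\hat J\|_F=1$.
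3. Let $\hat K_s$ consist of the first $k$ columns of $P_s\hat J[\hat X_s;\zeta_s]^+$.
4. For each $b,j$, find the least-squares solution $\hat\varphi$ of the equations $P_s\varphi=\hat K_s\hat Y_s^{bj}$ for $s\notin\mathcal S_j$. For $s\in\mathcal S_j$, return $\hat\Gamma_s(\cdot,b)=\hat K_s\hat Y_s^{bj}-P_s\hat\varphi$.

### 4.1 Analysis

The difficulty is that $J$ depends on the dynamics in an unknown way, so we cannot treat it as independent of the $P_s$. We need uniqueness for all $J$ at once.

We write $A\lesssim B$ for $A\le H^CB$, where $C$ is an absolute constant that may change from line to line. For $J\in\mathbb R^{d\times2n}$, put $F_s=[P_sJ;\zeta_s]$, and let $\Pi_s$ be the orthogonal projection onto $\ker F_s$. Call $J$ *$H$-admissible* if $\|J\|\le H$ and $\sigma_{2n}([F_s;F_t])\ge1/H$ for all $s\ne t$.

**Lemma 4.1 (Rigidity).** *Let $n\ge10$, $S\ge2$ and $H\ge\max(S,n)$. Fix rows $\zeta_s$ of norm at most $H$. Let the entries of $P_1,\dots,P_S\in[-1,1]^{k\times d}$ be independent with densities at most $H$. With probability at least $1-1/H$, both of the following hold.*

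*(a) For $j=1,2$, the stack of the matrices $P_s$ with $s\in\mathcal S_j$ has $\sigma_d\gtrsim1$.*

*(b) For every $H$-admissible $J$ and every $J'\in\mathbb R^{d\times 2n}$,*
$$\min_{c\in\mathbb R}\|J'-cJ\|_F\lesssim\max_s\|P_sJ'\Pi_s\|.$$

*Proof.* Let $p$ be a row of some $P_s$, and let $Z\in\mathbb R^{d\times e}$ be fixed with $\sigma_e(Z)\ge1$. By Cauchy–Binet, some $e\times e$ minor of $Z$ has absolute value at least $d^{-e/2}$. Conditioning on the coordinates of $p$ outside that minor gives
$$\Pr(\|pZ\|\le\delta)\le(2H^2\delta)^e. \tag{4}$$

For (a), choose $d$ rows of the stack. Their least singular value is at least $d^{-1/2}$ times the smallest distance from one row to the span of the others. Apply (4) to a unit normal of each such span. A union bound shows that (a) fails with probability at most $1/(3H)$.

For (b), we first show that any approximate solution has substantial rank. We then show that this rank makes a second solution too unlikely to survive a union bound.

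*Step 1: every small subspace is seen by two states.* We claim that the following holds except with probability $1/(3H)$. Let $r\in\{1,2,4,6,8\}$ and $i=\lfloor r/2\rfloor+1$. For every $Z\in\mathbb R^{d\times r}$ with orthonormal columns, at least two states $t$ satisfy $\sigma_i(P_tZ)\gtrsim1$.

Fix $Z$ and put $e=r-i+1\ge r/2$. If $\sigma_i(P_tZ)\le\delta$, then $P_tZ$ has norm at most $\delta$ on some $e$-dimensional subspace of $\mathbb R^r$. By choosing a largest minor, we obtain a basis matrix for this subspace that contains an $e\times e$ identity and has its other $(i-1)e$ entries in $[-1,1]$. Round those entries to multiples of $\delta$. The resulting matrix $E$ satisfies $\|P_tZE\|\lesssim\delta$ and $\sigma_e(ZE)\ge1$. Apply (4) to the $k$ rows of $P_t$ and sum over the possible $E$:
$$\Pr(\sigma_i(P_tZ)\le\delta)\le H^{Ck}\delta^{(k-i+1)e}.$$

The matrices $Z$ have a $\delta$-net of size $(C/\delta)^{rd}$. If some $Z$ has $\sigma_i(P_tZ)\le\delta$ at $S-1=d$ states, then a net point has $\sigma_i\lesssim\delta$ at those states. By independence, this has probability at most
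$$S\left(H^{Ck}\delta^{(k-i+1)e-r}\right)^d.$$
Since $i\le5$ and $k\ge9$, the exponent of $\delta$ inside the parentheses is at least $(k-6)r/2\ge k/6$. Taking $\delta$ to be a sufficiently large negative power of $H$ proves the claim. We assume it in Steps 2 and 3.

*Step 2: approximate solutions have large rank.* Let $J$ be $2H$-admissible. Let $L\in\mathbb R^{d\times2n}$ satisfy $\|L\|_F\ge1/2$ and $\|P_tL\Pi_t\|\le H^{-C_0}$ for all $t$. We show that, for a sufficiently large absolute constant $C_0$,
$$\sigma_5(L\Pi_s)\gtrsim1\quad\text{and}\quad\sigma_9(J\Pi_s)\gtrsim1\quad\text{for every }s. \tag{5}$$

Write $P_tL=M_tF_t+P_tL\Pi_t$, where $M_t=P_tLF_t^+$. We choose $C_0$ so that the last term costs at most a factor of two in each of the constantly many estimates below.

Suppose $\sigma_r(L)\gtrsim1$, as is true for $r=1$. Apply Step 1 to the top $r$ left singular vectors of $L$. It gives two states $t,t'$ at which $\sigma_i(P_tL)\gtrsim1$, and hence $\sigma_i(M_t)\gtrsim1$. Up to the small error,
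$$[P_t;P_{t'}]L=\operatorname{diag}(M_t,M_{t'})\,[F_t;F_{t'}].$$
Admissibility therefore gives $\sigma_{2i}(L)\gtrsim1$. This takes us through $r=1,2,4,6,8$. At $r=8$ we obtain two states with $\sigma_5(M_t)\gtrsim1$.

Given $s$, choose one of these two states with $t\ne s$. For every unit row vector $w$,
$$\|wF_t\Pi_s\|=\min_{w'}\|wF_t-w'F_s\|\ge1/(2H).$$
Thus $\sigma_n(F_t\Pi_s)\ge1/(2H)$. It follows that $\sigma_5(M_tF_t\Pi_s)\gtrsim1$, and so $\sigma_5(P_tL\Pi_s)\gtrsim1$. This proves the first half of (5). The second half holds because $P_tJ\Pi_s$ consists of $k\ge9$ rows of $F_t\Pi_s$.

*Step 3: passing to a net.* By homogeneity, it suffices to rule out the following for some $\delta=H^{-C_1}$. The matrix $J$ is $H$-admissible, $J'$ is orthogonal to $J$ with $\|J'\|_F=1$, and $\|P_sJ'\Pi_s\|\le\delta$ for all $s$. No implicit constant below depends on $C_1$.

Round $(J,J')$ to a fixed $\delta$-net of size $(H^C/\delta)^{4nd}$, keeping the same notation. Admissibility gives $\|J\|\gtrsim1$, and it implies that rounding changes each $\Pi_s$ by $\lesssim\delta$. For large $C_1$, the rounded pair therefore has three properties:

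- $J$ is $2H$-admissible;
- $\|J'-\alpha J\|_F\ge1/2$ for all real $\alpha$;
- $\|P_sJ'\Pi_s\|\lesssim\delta$ for all $s$.

Since $P_sJ\Pi_s=0$, Step 2 applies to every $L=J'-\alpha J$. It gives $\sigma_5(L\Pi_s)\ge\lambda_0$ for some $\lambda_0\gtrsim1$.

Now let $\mu\in\mathbb C$ and $A=(J'-\mu J)\Pi_s$. If $|\operatorname{Im}\mu|\,\|J\|\le\lambda_0/2$, then $\sigma_5(A)\ge\lambda_0/2$. Otherwise, Weyl's inequality applied to $A-\bar A$ gives
$$\sigma_5(A)\ge\sigma_9(\operatorname{Im}A)=|\operatorname{Im}\mu|\,\sigma_9(J\Pi_s)\gtrsim1.$$
So, for a fixed $\lambda\gtrsim1$, every state satisfies
$$\operatorname{rank}F_s=n,\qquad \|P_sJ'\Pi_s\|\lesssim\delta,\qquad \inf_{\mu\in\mathbb C}\sigma_5\big((J'-\mu J)\Pi_s\big)\ge\lambda. \tag{6}$$

*Step 4: the probability of (6).* For a fixed net pair, the event (6) depends only on $P=P_s$. We drop the subscript and consider the map $h(P)=PJ'\Pi(P)$. Where $F$ has rank $n$, its entries are ratios of polynomials of degree at most $2n+1$.

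Differentiating $F\Pi=0$ and $\Pi^2=\Pi$ gives $\dot\Pi\Pi=-F^+\dot F\Pi$. Therefore
$$\mathrm dh[\dot P]\,\Pi=\dot PJ'\Pi-M\dot PJ\Pi,$$
where $M$ consists of the first $k$ columns of $PJ'F^+$.

Complexify this linear map of $\dot P$, and put $M$ in triangular form by a unitary change of basis. Neither operation changes the singular values of the map. It becomes block triangular, with diagonal blocks $p\mapsto p(J'-\mu_jJ)\Pi$, where $\mu_1,\dots,\mu_k$ are the eigenvalues of $M$.

Compress the input and output of each block to its top five singular directions. Under (6), the resulting $5k\times5k$ block-triangular matrix has determinant of modulus at least $\lambda^{5k}$. Compression cannot increase singular values, so the top $5k$ singular values of $\mathrm dh$ have product at least $\lambda^{5k}$.

The Jacobian of $h$ has at most $H^{30k}$ minors of order $5k$. By Cauchy–Binet, one of them has modulus at least $(\lambda H^{-3})^{5k}$. Fix a choice of minor and condition on the entries of $P$ outside its variables. The corresponding $5k$ outputs of $h$ must lie in a cube of side $\lesssim\delta$. By Bézout's theorem, each point of the cube has at most $(2n+1)^{5k}$ preimages at which the minor is nonzero. The area formula then bounds the volume of the relevant inputs by $(H^C\delta)^{5k}$. Multiplying by the density bound and summing over minors gives
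$$\Pr(\text{(6) holds at }s)\le(H^C\delta)^{5k}.$$

These events are independent across states. The probability that some net pair satisfies all of them is at most
$$(H^C/\delta)^{4nd}(H^C\delta)^{5kS}\le\left(H^{C'k}\delta^{k-4}\right)^S.$$
Since $k-4\ge k/2$, this is at most $1/(3H)$ when $C_1$ is a sufficiently large absolute constant. □

We can now prove the identification theorem. We write $g_s$ for the vector $g(s,\cdot)$.

**Theorem 4.2 (Identification).** *Let $n\ge10$. The following holds for Lebesgue-almost every kernel $T$. Let $(R,v,f)$ be responsive throughout a nonempty connected open set $\Omega\subseteq\mathcal Y$. Let $(R',v',f')$ be any lookahead agent with the same behavior on $\Omega$. Then there are $c\ne0$, $\Phi\in\mathbb R^S$ and functions $g,u$ such that, for all $s,a,b$,*
$$R'(s,a,b)=cR(s,a,b)-\sum_tT(t\mid s,a,b)\Phi_t+g(s,a)+u(s,b). \tag{7}$$
*Moreover, for $y\in\Omega$, the vector $v'(y)-cv(y)-\Phi$ is a multiple of $\mathbf1$, and $f'_s(cQ_s(y)+g_s)=f_s(Q_s(y))$.*

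*Proof.* Fix $\zeta$, apply Lemma 4.1 with entries uniform on $[-1,1]$, and let $H\to\infty$. Outside a null set of $(P_s)$, two facts follow. Both stacks in (a) are injective. Also, whenever all $[F_s;F_t]$ are invertible and all $P_sJ'\Pi_s$ vanish, $J'$ is a multiple of $J$.

For fixed $y$, the map $T\mapsto(P_s(y))$ is affine and is surjective from the affine hull of the kernels. Hence almost every $T$ has both properties for all rational $y$ and $\zeta$. Fix such a $T$.

Take $y^0\in\Omega$ and a probe with rational $\zeta$ that witnesses responsiveness near $y^0$. There $X_s$ has rank $k$, so $D_s$ and $D'_s$ are invertible. By (2), the matrices $[P_sJ;\zeta_s]$ and $[P_sJ';\zeta_s]$ both have the row space of $[X_s;\zeta_s]$. Hence $J'=cJ$ at each nearby rational $y$, for a scalar $c=c(y)$. Comparing coefficients of the independent rows of $F_s$ in (2) gives $D_s=cD'_s$. By continuity,
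$$(D'_s)^{-1}D_s=c(y)I$$
for all $s$ and all $y$ near $y^0$, with $c(y)\ne0$.

By the inverse function theorem, $x_s$ locally determines $q_s$ and $q'_s$, and therefore $c(y)$. So $c$ is a function of $x_1$ alone and also a function of $x_2$ alone. The map $y\mapsto(x_1,x_2)$ is a submersion, so $c$ is locally constant. It is therefore constant on $\Omega$.

Now $\mathrm dq'_s=c\,\mathrm dq_s$, so there are constant vectors $\bar g_s$ with
$$\bar r'_s(y)-c\bar r_s(y)+P_s(y)\big(\bar v'(y)-c\bar v(y)\big)=\bar g_s. \tag{8}$$
Differentiate with respect to $y_t$. The derivative of $\bar v'-c\bar v$ is annihilated by every $P_s$ with $s\ne t$. One of the two injective stacks omits $t$, so this derivative vanishes at rational points, and hence on all of $\Omega$. Let $\Phi$ be the constant vector $\bar v'-c\bar v$ with a zero appended.

Equation (8) is now a multi-affine identity on an open set of $y_s$, so it holds at every pure action $b$. It says that $\Delta=R'-cR+T\Phi$ satisfies $\Delta(s,a,b)-\Delta(s,0,b)=g(s,a)$, where $g_s=(0,\bar g_s)$. Setting $u(s,b)=\Delta(s,0,b)$ gives (7). The last assertion of the theorem follows from $q'_s=cq_s+\bar g_s$. □

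Thus behavior identifies the critic and the choice rule on the observed range, along with the reward. Under (7), the interaction terms at any base opponent in $\Omega$ are simply multiplied by $c$. Conversely, $\Gamma$ determines $R$ up to (7). So $\Gamma$ is the natural target for estimation.

For a finite-sample guarantee we need quantitative assumptions. An agent is *$H$-regular* for a probe at $y^0$ if:

- $\sigma_{2n}([X_s;\zeta_s;X_t;\zeta_t])\ge1/H$ for all $s\ne t$;
- the norms of $D_s$, $\mathrm d\bar v$ and $\mathrm dx$ at $y^0$ are at most $H$;
- $\mathrm dx$ is $H$-Lipschitz on $\mathcal Y$.

**Theorem 4.3 (Efficient recovery).** *Consider a two-player game with $n\ge10$, and let $H\ge\max(S,n,m)$. Fix $y^0$ with all probabilities at least $1/H$, and a probe with $\|\omega_s\|\le1$ and $\|\zeta_s\|\le H$. Let $T$ be $H$-smooth at $y^0$. With probability at least $1-1/H$ over $T$, the following holds for every $H$-regular agent and all $\epsilon,\rho\in(0,1)$.*

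*Given independent draws of the agent's action at each state, Algorithm 1 uses $2(n+m)-1$ opponents and $H^C\epsilon^{-4}\log(2/\rho)$ samples, where $C$ is an absolute constant. With probability at least $1-\rho$, its output satisfies $\|\hat\Gamma/c-\Gamma\|_\infty\le\epsilon$ for some $c\ne0$.*

*Proof.* Regularity gives $\|J\|,\|X_s\|,\|Y_s^{bj}\|\lesssim1$ and $\|\zeta_s\|\ge1/H$. Equation (2) then gives $\|D_s\beta_s\|\lesssim1$. Since
$$[X_s;\zeta_s]=\begin{pmatrix}D_s&D_s\beta_s\\0&1\end{pmatrix}F_s,$$
the matrix $J$ is $H^C$-admissible, and $\Pi_s$ projects onto $\ker[X_s;\zeta_s]$. We work on the event of Lemma 4.1, applied with $H^C$ in place of $H$. This event does not depend on the agent.

Suppose the estimates in step 1 have error at most $\delta$, where $\delta$ is below a sufficiently large negative power of $H$. Then $\|\hat\Pi_s-\Pi_s\|\lesssim\delta$. The candidate $J/\|J\|_F$ has objective value $\lesssim\delta^2$ in step 2, so $\|P_s\hat J\Pi_s\|\lesssim\delta$ for all $s$. By Lemma 4.1(b), $\|\hat J-cJ\|_F\lesssim\delta$ for some $c$. Since $\|\hat J\|_F=1$, we have $|c|\gtrsim1$.

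By (2), $P_sJ[X_s;\zeta_s]^+=(D_s^{-1},\,-\beta_s)$. Hence $\|\hat K_s-cD_s^{-1}\|\lesssim\delta$.

Let $\varphi$ be the derivative of $\bar v$ in the direction indexed by $b,j$. By (1),
$$D_s^{-1}Y_s^{bj}=P_s\varphi+\mathbb 1\{s\in\mathcal S_j\}\,\Gamma_s(\cdot,b).$$
Lemma 4.1(a) gives $\|\hat\varphi-c\varphi\|\lesssim\delta$, and therefore $\|\hat\Gamma/c-\Gamma\|_\infty\lesssim\delta$.

Finally, take finite differences with step $\eta\le H^{-3}$, which keeps all opponents in $\mathcal Y$. Their bias is $\lesssim\eta$. By Hoeffding's inequality, $O(\eta^{-4}\log(H/\rho))$ samples for each opponent and state estimate all probabilities within $\eta^2$, with probability at least $1-\rho$. This gives $\delta\lesssim\eta$. Choosing $\eta=\epsilon H^{-C}$ completes the proof. □

The computation consists of one smallest-singular-vector problem and some least-squares problems, all of polynomial size. It calls neither an equilibrium solver nor an RL algorithm.

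### 4.2 On the Limits of Identification

The ambiguity in (7) is exact. The theorem also needs some condition on the dynamics and some lower bound on $n$.

**Proposition 4.4.**

*(a) Every reward of the form (7) belongs to a lookahead agent with the same behavior against all opponents.*

*(b) Suppose the agent's action does not affect transitions. Then, for any invertible matrices $M_s$, every reward with $\bar r'_s=M_s\bar r_s$ belongs to such an agent.*

*(c) Let $n=2$ and $S\ge4$, and let some other player have at least two actions. For almost every $T$, any two rewards belong to responsive agents that behave identically on an open set.*

*Proof.* For (a), take $v'=cv+\Phi$ and $f'_s(Q)=f_s((Q-g_s)/c)$. For (b), we have $q_s=\bar r_s$, so we can compose the choice rule with $M_s^{-1}$.

For (c), fix $y^0$. For almost every $T$ and all $y$ near $y^0$, the $S\times d$ stack of the $P_s$ has rank $d$, and its left null vector $\lambda(y)$ has no zero entry. Choose distinct positive numbers $\mu_s$. Critics realizing the scores $q_s$ for $R$ and $\mu_sq_s$ for $R'$ exist precisely when
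$$\sum_s\lambda_s(q_s-\bar r_s)=0,\qquad\sum_s\lambda_s(\mu_sq_s-\bar r'_s)=0.$$
Every $2\times2$ minor of this system in $q$ is nonzero. Since $S\ge4$, any two coordinates of $q$ can be chosen freely. A smooth local solution $q(y)$ with generic derivative therefore moves each pair $(q_s,q_t)$ in both directions using only the other states. Logit rules with inverse temperatures $1$ and $1/\mu_s$ then give the same responsive behavior near $y^0$. □

Part (b) includes normal-form games. It is the agent's influence on future states that makes calibration possible.

## 5. Predictive Power Against New Opponents

Fu et al. (2021) call a learned reward player-agnostic when its best-response value matches the true one against every opponent. The terms $u$ and $g$ in (7) can violate this. The first affects behavior only through the critic, and the second looks like a built-in bias toward certain actions. We remove them in turn, without fixing a functional form for the agent.

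An agent is *recursive* if $v=\gamma V$ for some $\gamma\in(0,1)$ and
$$V_s(y)=W_s(Q_s(y)).$$
Here each *aggregator* $W_s$ is $C^1$ and nondecreasing, and satisfies $W_s(Q+\lambda\mathbf1)=W_s(Q)+\lambda$. Both $\gamma$ and $W_s$ are unknown, and $W_s$ need not be related to $f_s$. Soft-optimal agents and smooth additive random utility agents are special cases.

The gradient $w_s$ of $W_s$ at $Q_s(y)$ is a probability row vector. Let $\kappa_s$ be the derivative of $W_s(r_s+T_sv)$ along $\omega_s$, with $v$ held fixed. The agent is *nondegenerate* at $y$ if every $D_s$ is invertible and directions can be chosen with every $\kappa_s\ne0$.

We also use a condition on the dynamics at $y$.

**(G)** For all $s\ne t$, the matrix $[T_s;T_t]$ has rank $2n$ after columns $s$ and $t$ are deleted.

When $S\ge2n+2$, almost every $T$ satisfies (G) at every rational $y$, because the remaining entries vary freely in an open set.

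**Lemma 5.1.** *Let a recursive agent be nondegenerate at $y$, and restrict to the family $y_s+\xi_s\omega_s$. Then $\partial v/\partial\xi$ is invertible. In the coordinates $\mathrm dv$, the covectors $\mathrm dx_s,\mathrm d\xi_s$ span the row space of $E_s=\gamma T_s-\mathbf1e_s^\top$. If (G) holds, the agent is responsive at $y$.*

*Proof.* Differentiating the recursion gives
$$\gamma\kappa_s\,\mathrm d\xi_s=\mathrm dv_s-\gamma w_sT_s\,\mathrm dv=-w_sE_s\,\mathrm dv. \tag{9}$$
The matrix with rows $w_sT_s$ is stochastic and $\gamma<1$, so (9) is an invertible relation between $\mathrm d\xi$ and $\mathrm dv$.

Modulo $\mathrm d\xi_s$, the entries of $\gamma\,\mathrm dq_s$ are the differences between the rows of $E_s$ and its row $0$. Since $w_s\mathbf1=1$, these differences together with $w_sE_s$ span the row space of $E_s$. Under (G), the matrix $[E_s;E_t]$ has rank $2n$, and hence so does $G_{st}$. □

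**Theorem 5.2.** *Let $n\ge10$ and $S\ge2n+2$. The following holds for almost every $T$. Suppose both agents in Theorem 4.2 are recursive, and the first is nondegenerate at some point of $\Omega$. Then $\gamma'=\gamma$. Moreover, there are $\Psi\in\mathbb R^S$ and $g$ such that $V'=cV+\Psi$ on $\Omega$ and*
$$R'(s,a,b)=cR(s,a,b)+\Psi_s-\gamma\sum_tT(t\mid s,a,b)\Psi_t+g(s,a). \tag{10}$$

*Proof.* By Theorem 4.2, $v'=cv+\Phi+\ell(y)\mathbf1$ for a $C^1$ function $\ell$, and
$$Q'_s=cQ_s+g_s+(u_s+\ell)\mathbf1,$$
where $u_s$ is the expectation of $u(s,b)$ under $y_s$.

The quantity $Q_s(0)-V_s$ is a $C^1$ function of $q_s$. So is $Q'_s(0)-V'_s$, because $q'_s=cq_s+\bar g_s$. Subtracting $c$ times the first from the second and differentiating gives
$$\mathrm du_s+\Big(1-\frac1{\gamma'}\Big)\mathrm d\ell+c\Big(\frac1\gamma-\frac1{\gamma'}\Big)\mathrm dv_s\in\operatorname{span}(\mathrm dx_s). \tag{11}$$

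Suppose $\gamma\ne\gamma'$. Nondegeneracy is an open condition, so it holds at a rational point. At that point, subtract (11) for two states $s,t$ and apply Lemma 5.1. We find that $e_s^\top-e_t^\top$ is a combination of the rows of $E_s$ and $E_t$. By (G), the columns other than $s,t$ force every coefficient to vanish. This is a contradiction, so $\gamma'=\gamma$.

By (11), $\mathrm d\ell$ now lies in $\operatorname{span}(\mathrm dx_s,\mathrm dy_s)$ for every $s$. Responsiveness makes the covectors $\mathrm dx_s,\mathrm dy_s,\mathrm dx_t,\mathrm dy_t$ jointly independent. Hence $\mathrm d\ell=0$, and then (11) gives $\mathrm du_s=0$.

So $\ell$ is constant, and by multi-affinity $u$ does not depend on $b$. Put $\Psi=(\Phi+\ell\mathbf1)/\gamma$, and absorb the remaining functions of $s$ into $g$. □

To remove $g$, call a choice rule *order-preserving* if it gives one action more probability than another exactly when that action has the higher score.

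**Corollary 5.3.** *In Theorem 4.2, suppose both agents have order-preserving choice rules, and assume one of the following.*

*(i) For each $s$, the agent plays uniformly at $s$ against some opponent in $\Omega$.*

*(ii) Both agents' choice rules, and their aggregators if present, are real-analytic.*

*Then (7) holds with $c>0$ and $g=0$. Suppose also that the hypotheses of Theorem 5.2 hold, and that each agent's $W_s(0)$ does not depend on $s$. Then $R'$ equals $cR$ plus potential shaping.*

*Proof.* The identity $f'_s(cQ+g_s)=f_s(Q)$ holds on the open set $Q_s(\Omega)+\mathbb R\mathbf1$. Under (i), this set contains $0$. Under (ii), the identity extends to all $Q$. In either case $f'_s(g_s)=f_s(0)$ is uniform, so $g_s$ is a constant vector and can be absorbed into $u$. Comparing the order of the actions at a nonconstant $Q$ gives $c>0$.

In the recursive case, take $g$ as in (10). It differs from the previous $g$ by a function of $s$, so each $g_s$ is again a constant vector. The identity $W'_s(cQ+g_s)=cW_s(Q)$ holds on the same open set, and hence at $Q=0$. This gives $g(s,a)=cW_s(0)-W'_s(0)$, which does not depend on $s$. A constant is itself a shaping term. □

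Shaping telescopes. So in the last case, the returns under $R'$ and $R$ are related by a single positive affine map, for all policies of all players. Once this scale and offset are normalized, $R'$ is exactly player-agnostic. It also has the same best responses as $R$ against every opponent, including history-dependent opponents and those far from $\Omega$.

## 6. Applications

### 6.1 Recursive Agents

For recursive agents, the singular value condition in $H$-regularity follows from ordinary bounds on the agent.

**Proposition 6.1.** *Consider two players, with $S\ge2n+3$, a $\tau$-perturbed kernel, and $H\ge\max(n,m,2S/\tau)$. Fix $y^0$ and unit directions $\omega_s$. Draw $\zeta$ with standard Gaussian entries, independently of the kernel and the agent. Outside an event of probability $1/H$, a recursive agent is $H^C$-regular provided that $\mathrm dx$ is $H$-Lipschitz and, at $y^0$,*
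$$\|R\|_\infty,\ \|v\|_\infty,\ \|D_s\|,\ \|D_s^{-1}\|,\ |\kappa_s|^{-1},\ \gamma^{-1},\ (1-\gamma)^{-1}\le H.$$

*Proof.* Differentiating the recursion as in (9), in an arbitrary direction, gives $\|\mathrm dv\|,\|\mathrm dx\|\lesssim1$. The changes of basis in Lemma 5.1 and their inverses also have norm $\lesssim1$. Hence $\sigma_{2n}(G_{st})\gtrsim\sigma_{2n}([E_s;E_t])$.

Choose $2n$ columns other than $s$, $t$ and $S$. On these columns, $[E_s;E_t]$ is $\gamma$ times a square matrix with independent entries of density at most $H$. The argument for Lemma 4.1(a) gives $\sigma_{2n}\gtrsim1$ for all pairs $s,t$, except with probability $1/(2H)$.

Finally, project the columns of $[\zeta_1;\dots;\zeta_S]$ onto the row space of $G_{st}$. In an orthonormal basis this gives a square standard Gaussian matrix, to which the same argument applies. Equation (3) completes the proof. □

### 6.2 Biased and Truncated Planners

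Responsiveness does not require the agent to solve its own Bellman equation. In both examples below, assume (G) and that every $D_s$ is invertible.

First, let $v=\theta\tilde v$, where $\theta\ne0$ and $\tilde v$ is the critic of any nondegenerate recursive agent. With $0<\theta<1$, this describes naive present bias. It also allows a critic that was trained on the wrong reward. Equation (9) holds for $\tilde v$, and the proof of Lemma 5.1 again gives responsiveness.

Second, consider an agent that stops planning after the next state, so that $v_t(y)=W_t(r_t(y))$. Suppose each $v_t$ has a nonzero derivative along $\omega_t$. Then $\mathrm d\xi_t$ is a nonzero multiple of $\mathrm dv_t$. The covectors $\mathrm dx_s,\mathrm d\xi_s$ span $e_s^\top$ and the differences of rows of $T_s$, so (G) gives responsiveness.

Algorithm 1 does not need to know which kind of agent it faces.

### 6.3 Chicken

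In the Chicken game of Fu et al. (2021), the true interaction term is $-10$. The reward learned from one equilibrium has interaction term $0$, so it loses the incentive to anti-coordinate.

Suppose Chicken appears as a $2\times2$ block of a stage game $B(s,\cdot,\cdot)$ in a Markov game covered by Theorem 4.3. Then Algorithm 1 recovers its interaction term up to the common scale $c$. If some $D_s$ is symmetric positive definite, as it is for a logit rule, the sign of $c$ equals the sign of $\operatorname{tr}\hat K_s$ once the estimation error is small. Coordination and anti-coordination can then be distinguished.

## 7. Conclusions and Future Work

For generic dynamics and a responsive agent with at least ten actions, one step of correct lookahead suffices to identify the strategic part of the reward, up to scale and shaping. The planner and the choice rule can both be unknown. In two-player games with perturbed dynamics and regular agents, recovery takes polynomially many samples. Under the additional assumptions of Section 5, the identified reward transfers to all opponents.

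Several limitations remain. The agent must evaluate its next step correctly and keep the same choice rule across opponents. Deterministic best responders are not responsive. Sparse dynamics form a null set and are covered only after perturbation. The threshold of ten actions comes from the proof: the theorem fails for two actions, and the cases from three to nine are open. We have not optimized the polynomial in Theorem 4.3 or tested the method empirically. Finite-sample guarantees for opponents that are observed but not chosen would be a useful next step.
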